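# A modified secant equation can make conjugate gradient training of a neural network stall

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks; Conjugate gradient algorithm; Modified secant equation; Nonconvergence; Averaging

**Abstract.** Modified secant equations use function values to supply conjugate gradient methods with better curvature information. In this work, we ask whether such a correction can itself cause a training failure. We prove that it can, for the modified Hestenes–Stiefel⁺ algorithm of Livieris and Pintelas with the correction taken along the step and with exact (global) line search. For every error goal, we construct four training patterns for a bias-free logistic network with two hidden neurons, and a nonempty open set of initial weights. From these weights the corrected algorithm keeps the error above 0.014 and the gradient norm above 0.03 after every epoch, while the uncorrected algorithm reaches the goal. The correction turns a transient zigzag into a stable one.

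## 1. Introduction

A feedforward neural network with one output is commonly trained by minimizing the error

$$E(w)=\frac12\sum_j\,(o_j(w)-t_j)^2,\tag{1.1}$$

where $o_j$ and $t_j$ are the output and the target for the $j$th pattern. Conjugate gradient methods use the iteration

$$w_{k+1}=w_k+\eta_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.2}$$

with $g_k=\nabla E(w_k)$. We write $E_k=E(w_k)$, $s_k=w_{k+1}-w_k$ and $y_k=g_{k+1}-g_k$. A standard choice is the HS⁺ formula $\beta_{k+1}=\max\{g_{k+1}^Ty_k/d_k^Ty_k,0\}$ [5,6]. Two lines of research on it concern us.

The first corrects $y_k$ by means of function values. The secant equations of Zhang et al. [15] and Wei et al. [13] led to the methods of Yabe and Takano [14], Li et al. [7] and Babaie-Kafaki et al. [1]. Livieris and Pintelas [8] built a training algorithm on this idea, analysed it on bounded level sets and reported favourable experiments.

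The second constructs counterexamples. Powell [11] showed that the untruncated method can cycle. Dai et al. [3] showed that the bounded level set assumption cannot be dropped for Polak–Ribière-type methods. Recently, Diao [4] obtained a failure of the Hestenes–Stiefel method for arbitrary strong Wolfe constants, on a smooth function that is bounded below and has a Lipschitz gradient. These works exhibit particular orbits of the classical formulas on specially constructed functions.

To our knowledge, it has not been asked whether *the correction alone can turn a successful training run into a permanent failure*. In this paper, we show that it can (Theorem 4.1). The objective is the error (1.1) of a bias-free logistic network on a constructed training set. Each step minimizes the error globally along its ray, and the failure occurs on an open subset of the whole weight space. The proof applies the classical idea of averaging [12] to a zigzag with almost orthogonal consecutive gradients. This zigzag is related to the slow behaviour of wrongly started conjugate gradients on quadratics, studied by Crowder and Wolfe [2] and Powell [9].

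Section 2 states the algorithm and Section 3 constructs the training problem. Section 4 contains the analysis and Section 5 our conclusions.

## 2. Modified Hestenes–Stiefel⁺ algorithm with exact line search

For a weight $m\ge0$ and a vector $u$ with $s_k^Tu\ne0$, let

$$\tilde y_k=y_k+m\rho_k\frac{\max\{\theta_k,0\}}{s_k^Tu}\,u,\qquad \theta_k=2(E_k-E_{k+1})+(g_k+g_{k+1})^Ts_k,$$

where $\rho_k=1$ if $\|s_k\|\le1$ and $\rho_k=0$ otherwise (see also [1]). The weights $m=1$ and $m=3$ correspond to the corrections of [13] and [15], respectively.

The algorithm of [8] takes $m=1$ and puts $\tilde y_k$ in place of $y_k$ in the HS⁺ formula. Following [16], it also adds to $d_{k+1}$ a term proportional to $g_{k+1}^Td_k$, which vanishes under exact line search. For $u=s_k$ we obtain (1.2) with

$$\beta_{k+1}=\frac{\max\{g_{k+1}^Ty_k,0\}}{(1+\vartheta_k)\,d_k^Ty_k},\qquad \vartheta_k=m\rho_k\frac{\max\{\theta_k,0\}}{s_k^Ty_k}.\tag{2.1}$$

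**Algorithm CG($m$).**

- Step 1. Choose $w_0$ and an error goal $E_G>0$. Put $k=0$ and $d_0=-g_0$.
- Step 2. Stop if $E_k<E_G$ or $g_k=0$.
- Step 3. Let $\eta_k$ be a global minimizer of $E(w_k+\eta d_k)$ over $\eta\ge0$.
- Step 4. Obtain $w_{k+1}$ and $d_{k+1}$ from (1.2) and (2.1), increase $k$ and return to Step 2.

**Remark.** For $u=y_k$, the vector $\tilde y_k$ is a positive multiple of $y_k$, so the correction cancels. Thus, under exact line search, the two variants tested in [8] are CG(1) and CG(0), and CG(0) is the HS⁺ method. Moreover, an exact step satisfies the strong Wolfe conditions with constants $\sigma_1<\sigma_2$ as soon as

$$E_k-E_{k+1}\ge\sigma_1|g_k^Ts_k|.\tag{2.2}$$

## 3. The training problem

Fix $\bar m\in(0,3]$ and put $\bar q=\bar m/30$. We shall compare $m=\bar m$ with $m=0$. The construction depends on a large parameter $X$. Positive constants $c,C$, and the constants implied by $O$ and $\asymp$, are independent of $X$ and of the epoch.

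Let $f(t)=1/(1+e^{-t})$. The weights are $w=(x,z,v,\hat v)\in\mathbb R^{10}$, with $v=(a,b,v_3,v_4)$, and the output for the input $\xi\in\mathbb R^4$ is

$$f\big(xf(v^T\xi)+zf(\hat v^T\xi)\big).$$

We call the argument of the outer $f$ the *net input*. The four targets are $0.9,\ 0.5,\ 1,\ 0$. The first two inputs are $\xi_1=(1,0,0,0)$ and $\xi_2=(0,100,0,0)$. The other two, defined below, only serve to aim the first step.

After that step the error will be essentially

$$F=\ell(A)+\tfrac12\big(f(B)-\tfrac12\big)^2,\qquad A=xf(a),\quad B=xf(100b)+z,$$

where $\ell(A)=\frac12(f(A)-0.9)^2$. The function $\ell$ decreases on $(-\infty,\log9]$ and vanishes at $\log 9$. The second term equals $B^2/32+O(B^4)$ and forms a valley that narrows as $x$ grows.

For $A$ near $1$, define the scaling factors

$$G=-A\ell'(A),\quad G_1=G(1-f(a)),\quad G_2=\frac{G}{1-f(a)},\quad R=100f'(100b),$$

$$\varsigma=\frac1{4\sqrt{G_2}},\qquad L=\frac{4G_1}{R\sqrt{G_2}},\qquad\lambda=\frac Lx.$$

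At $A=1$ we have $\ell=0.01427\ldots$ and $G=0.0332\ldots$. If also $b=0$ and $x$ is large, then $L<0.03$. Note that $\partial_aF=-G_1$.

The position across the valley is measured by

$$r=\varsigma B,\qquad \gamma=\frac{\partial_bF}{G_1}=\frac r\lambda\,(1+O(r^2)).\tag{3.1}$$

We parametrize lines by $x$ and denote derivatives along them by dots. At a point of a line, put

$$q=\varsigma(x\dot z-z),\qquad p=q+\varsigma Rx^2\dot b,\qquad\text{so that}\qquad \varsigma x\dot B=p+r.\tag{3.2}$$

Next, we choose the first search line. Take the point $(x,z,a,b)$ with $x=X$, $b=0$, $A=1$ and $r=\lambda$. Let

$$e_*=(1,-\tfrac12;\ 0,0,1,0;\ -1,1,-1,1).$$

Let $\bar e$ agree with $e_*$ except in the components $\dot z,\dot b,\dot a$, which we fix by requiring $q=\bar q$, $p=1$ and $\dot F=0$ at this point. Then

$$\dot z=-\tfrac12+O(X^{-1}),\qquad\dot b=O(X^{-2}),\qquad\dot a=-X^{-1}+O(X^{-2}).$$

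Put $\omega=4LG_2/(X^2\|\bar e\|^2)$, evaluated at the same point.

Following the line back to $x_0=\sqrt X$ gives the components

$$z_0=-x_0/2+O(1),\qquad a_0=-\log X+O(1),\qquad b_0=O(1/X)$$

of the initial weight $\bar w_0$.

Let $\psi(t)=f(t)(1-f(t))^2$. Since $t\psi(t)$ decreases to zero on $[1,\infty)$, there are unique $\alpha_3,\alpha_4\ge1$ with

$$\alpha_3\psi(\alpha_3)=\omega x_0,\qquad\alpha_4\psi(\alpha_4)=\omega\dot zz_0,$$

and both are $O(\log X)$. With $H_3=\alpha_3/x_0$ and $H_4=\alpha_4/|z_0|$, define

$$\xi_3=\frac{(\dot a,\dot b,1,0)}{x_0(1-H_3)},\qquad\xi_4=\frac{(-1,1,-1,1)}{\dot zz_0(1-H_4)}.$$

We complete $\bar w_0$ by $\hat v_1=x_0$, $\hat v_2=-x_0$ and

$$f(v^T\xi_3)=H_3,\qquad f(\hat v^T\xi_4)=H_4,\qquad v^T\xi_4=\hat v^T\xi_3=-x_0.$$

These are nonsingular linear systems for $(v_3,v_4)$ and $(\hat v_3,\hat v_4)$. The training set and $\bar w_0$ depend continuously on $X$.

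**Lemma 3.1.** *We have $E(\bar w_0)>1/2$ and $\nabla E(\bar w_0)=-\omega\bar e+O(e^{-c\sqrt X})$. On the set*

$$\mathcal C=\{w:\ x\ge X/2,\ \|w-\bar w_0-(x-x_0)e_*\|\le10^{-2}(x-x_0)\},$$

*the function $E-F$ and its derivatives up to order three are $O(e^{-c\sqrt x})$.*

**Proof.** At $\bar w_0$ the first two net inputs are $\mp x_0/2+O(1)$. Hence these patterns contribute $0.53+o(1)$ to the error and $O(e^{-c\sqrt X})$ to the gradient. Up to terms of the latter size, the other two patterns contribute

$$-\psi(\alpha_3)H_3\big(1,0;\,x_0(1-H_3)\xi_3;\,0\big)+\psi(\alpha_4)H_4\big(0,1;\,0;\,z_0(1-H_4)\xi_4\big)=-\omega\bar e.$$

On $\mathcal C$ we have $\hat v_1\le-x/2$, $\hat v_2\ge x/2$ and $-0.52x\le z\le-0.48x$. Furthermore, $v^T\xi_3$, $\hat v^T\xi_4$, $-\hat v^T\xi_3$ and $-v^T\xi_4$ all exceed $x/(2x_0)\ge c\sqrt x$. So the four net inputs equal $A,B,x,z$ up to errors that are $O(e^{-c\sqrt x})$ together with their derivatives. In particular, the last two outputs are saturated at their targets. □

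From now on, these exponentially small terms are absorbed in the other errors.

## 4. Convergence analysis

Firstly, we describe the line search. Let $Y=\log A$.

**Lemma 4.1.** *Consider a ray on which $x>0$ increases and $z<0$, and whose part with $x\ge X/2$ lies in $\mathcal C$. Suppose that at one of its points, with $x=\bar x\ge3X/4$,*

$$|A-1|,\,|b|\le10^{-3},\qquad p,q=O(1),\qquad r,\ x\dot Y=O(\varepsilon),$$

*where $\bar x^{-1}\le\varepsilon\le\bar x^{-1/2}$. Then $E>E(\bar x)+\varepsilon^2$ outside a window $|x-\bar x|\le C\varepsilon\bar x$. In the window, $A,b,q,G_1,G_2,R$ vary by $O(\varepsilon^2)$, and*

$$\ddot E=G_2x^{-2}\big[1+p^2+r(4p-2q)+O(\varepsilon^2)\big],\tag{4.1}$$

$$E^{(3)}=G_2x^{-3}\big[6p(p-q)-2+O(\varepsilon)\big].\tag{4.2}$$

*The global minimizer on the ray is unique and depends continuously on the ray and on $X$.*

**Proof.** Since $z<0$, the first net input is at most $A$. Therefore $E\ge\ell(A)$ wherever $A\le\log9$. On the whole ray,

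$$\dot Y=x^{-1}+(1-f(a))\dot a,\qquad\ddot Y=-x^{-2}-f'(a)\dot a^2\le-x^{-2}.$$

For large $C$, concavity gives $Y\le Y(\bar x)-C^2\varepsilon^2/4$ outside the window. As $E(\bar x)=\ell(A(\bar x))+O(\varepsilon^2)$, the first claim follows.

In the window $x\dot Y=O(\varepsilon)$, $f(a)=A/x$ and $\dot b=O(x^{-2})$, while $x\dot z-z$ is constant. This gives the stated variations, and also

$$-x^2\ddot Y=\frac1{1-f(a)}+O(\varepsilon^2),\qquad x^3Y^{(3)}=2+O(x^{-1}),$$

$$\varsigma x^2\ddot B=2(p-q)+O(x^{-1}),\qquad B^{(3)}=O(x^{-4}).$$

By the chain rule,

$$\ddot E=-G\ddot Y+\frac{\dot B^2+B\ddot B}{16}+O(\varepsilon^2x^{-2}),\qquad E^{(3)}=-GY^{(3)}+\frac{3\dot B\ddot B}{16}+O(\varepsilon x^{-3}).$$

With (3.2), these are (4.1) and (4.2). Strict convexity in the window and the uniform bound outside it give the last claim. □

Let $e_k$ be $d_k$ divided by its $x$-component, and put $\kappa_k=-g_k^Te_k$. If $g_k^Ty_{k-1}>0$, then (1.2) and (2.1) give

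$$e_k=\frac{e_{k-1}-K_kg_k}{1-K_k\partial_xE(w_k)},\qquad K_k=\frac{(1+\vartheta_{k-1})\kappa_{k-1}}{g_k^Ty_{k-1}}.\tag{4.3}$$

At $w_k$, denote the quantities (3.2) by $p_k^-,q_k^-$ for the incoming line and by $p_k,q_k$ for the outgoing line. Define

$$\chi_k=1+p_k^-p_k,\qquad\varepsilon_k=\frac{|\gamma_k|+|\gamma_k|^{-1}}{x_k},\qquad D_k=\frac{x_k^2\kappa_k}{LG_2}.$$

Suppose that $w_k\in\mathcal C$, that $|A-1|,|b|\le10^{-3}$ there, that $e_{k-1},p_k^-,q_k^-$ are bounded, and that $K_k\|g_k\|\le1/x_k$. The $a$- and $b$-components of $g_k$ are $-G_1$ and $G_1\gamma_k$, and the others are $O(\|g_k\|/x_k)$. Since $g_k^Te_{k-1}=0$ and $\varsigma R=G_1/(LG_2)$, relation (4.3) yields

$$
\begin{aligned}
&e_k-e_{k-1}=O(K_k\|g_k\|),\qquad q_k-q_k^-=O(K_k\|g_k\|),\\
&p_k^--p_k=\frac{K_kx_k^2G_1^2}{LG_2}\,\gamma_k+O(K_k\|g_k\|),\\
&D_k=\frac{K_kx_k^2G_1^2}{LG_2}\,(1+\gamma_k^2)\big(1+O(x_k^{-2})\big).
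\end{aligned}\tag{4.4}
$$

**Lemma 4.2.** *For $w_0$ in a neighborhood of $\bar w_0$, we have $x_1=X+O(1)$, $\beta_1>0$ and $K_1\|g_1\|=O(X^{-2})$. The quantities $A_1-1$, $b_1$, $q_1-\bar q$, $e_0-e_*$, $e_1-e_*$, $\gamma_1-1$, $p_1+1$, $\chi_1$ and $g_0^Ts_0$ are $O(1/X)$.*

**Proof.** By continuity it suffices to take $w_0=\bar w_0$. Apply Lemmas 3.1 and 4.1 with $\bar x=X$ and $\varepsilon=1/X$. Up to exponentially small errors, $e_0=\bar e$, the step ends at the point chosen in Section 3, and $\kappa_0=4LG_2/X^2$.

Since $\|s_0\|>1$, we have $\vartheta_0=0$. Since $g_1^Tg_0=0$, we have $K_1=\kappa_0/\|g_1\|^2$. Now (4.4) gives $D_1=4+O(X^{-2})$ and $p_1^--p_1=2+O(X^{-2})$, and the claims follow. □

Fix $M\ge4$, on which the constants may now depend. We call $k\ge1$ *regular* if, for all $1\le j\le k$,

$$\beta_j>0,\quad K_j\|g_j\|\le1/x_j,\quad|q_j|\le1,\quad|A_j-1|,\ |b_j|,\ \|e_j-e_*\|\le10^{-3},\tag{4.5}$$

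$$1/M\le|p_j|\le M,\qquad|\chi_j|\le1/2,\qquad\varepsilon_j\le x_j^{-1/2}.\tag{4.6}$$

The ray leaving a regular iterate lies in $\mathcal C$. With $q$ at its current value, let

$$Z(p)=\frac{2p-q(1-p^2)}{1+p^2},\qquad W(p)=\frac{p^2-qp-1}{1+p^2},\qquad\mu(p)=\max\{p^2-qp-\tfrac13,0\}.$$

Both $Z$ and $W$ change sign under $p\mapsto-1/p$. The next lemma describes one epoch to first order.

**Lemma 4.3.** *Let $k$ be regular, and omit the subscript $k$. Put $\delta=(x_{k+1}-x)/x$, $\Delta=\gamma_{k+1}-\gamma$ and $S=\gamma_{k+1}+\gamma$. Then*

$$\delta\asymp\varepsilon,\qquad\delta=\frac{\lambda\Delta}p+O(\varepsilon^2),\qquad\vartheta=\frac{m\rho\,\delta\,\mu(p)}{1+p^2}+O(\varepsilon^2),\tag{4.7}$$

$$\Delta=-\Big(\gamma+\frac1\gamma\Big)\Big(1-\frac\chi{1+p^2}\Big)\Big[1+\frac{\delta Z-\lambda SW}p+O(\varepsilon^2)\Big],\tag{4.8}$$

$$g_{k+1}^Ty_k=G_1^2\gamma_{k+1}\Delta\,(1+O(\varepsilon^2))+O(\varepsilon^2).\tag{4.9}$$

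*If also $\gamma\gamma_{k+1}<0$ and $\varepsilon_{k+1}\le x_{k+1}^{-1/2}$, then (4.5) holds at $k+1$ and, with errors $O(\varepsilon^2+\varepsilon_{k+1}^2)$,*

$$p_{k+1}=-p^{-1}-(1+p^{-2})(q\delta+\lambda SW+\vartheta p),\tag{4.10}$$

$$\chi_{k+1}=-(p+p^{-1})(\delta Z+\lambda SW+\vartheta p).\tag{4.11}$$

*Finally, at all regular iterates,*

$$A-1,\quad b,\quad q-\bar q,\quad e-e_*=O(X^{-1/2}).\tag{4.12}$$

**Proof.** We have $p^--p=-(1+p^2-\chi)/p$, whose modulus is $\asymp1$. By (4.4), $K\asymp1/(|\gamma|x^2)$. Thus $K\|g\|=O(\varepsilon/x)=O(\varepsilon^2)$ and

$$D=(p^--p)(\gamma+\gamma^{-1})(1+O(\varepsilon^2))\asymp\varepsilon x.\tag{4.13}$$

From $-\kappa=-G\dot Y+O(|B\dot B|)$ we get $x\dot Y=O(\varepsilon)$, so Lemma 4.1 applies. Let $h=\delta x$. The integral of $\ddot E$ over the step equals $\kappa$, which gives $\delta\asymp\varepsilon$.

Within errors $O(\varepsilon^2)$, the scaling factors may be frozen along the step, and $p-q$ is proportional to the square of the abscissa. To the same accuracy, the means of $p$ and $r$ over the step are $p+\delta(p-q)$ and $\lambda S/2$. By (3.2), the derivative of $xr$ is $p+2r$. Integrating this and (4.1), we obtain

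$$\Delta=\frac hL\big[p+\delta(p-q)+\lambda S+O(\varepsilon^2)\big],$$

$$D=\frac hL\big[(1-\delta)(1+p^2)+2\delta p(p-q)+\lambda S(2p-q)+O(\varepsilon^2)\big].$$

The first relation gives the formula for $\delta$. Their quotient is

$$\frac D\Delta=(p+p^{-1})\Big[1-\frac{\delta Z-\lambda SW}p+O(\varepsilon^2)\Big],\tag{4.14}$$

which together with (4.13) gives (4.8). The formula for $\vartheta$ follows from (4.1), (4.2) and the identities

$$\theta_k=\int_0^ht(h-t)E^{(3)}(x+t)\,dt,\qquad s_k^Ty_k=h\kappa.$$

In $g_{k+1}^Ty_k$, the $b$-components give the first term of (4.9), because $|\Delta|\asymp\varepsilon x$. The $a$-component of $y_k$ is $O(\varepsilon^2)$, and the remaining components of both gradients are $O(\varepsilon)$. This proves (4.9).

Under the additional hypotheses, $\gamma_{k+1}\Delta\ge c\,\varepsilon/\varepsilon_{k+1}$. So (4.9) is positive, with relative error $O(\varepsilon^2+\varepsilon_{k+1}^2)$. Then (4.3) gives $K_{k+1}\|g_{k+1}\|=O(\varepsilon_{k+1}/x)$. Within the stated errors, (4.4) gives

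$$p_{k+1}=p_{k+1}^--(1+\vartheta)(1+\delta)^2D/\Delta,\qquad p_{k+1}^-=p+2\delta(p-q).$$

Substituting (4.14), we obtain (4.10) and (4.11).

Lastly, $A,b,q,e$ change by $O(\varepsilon_j^2+\varepsilon_{j+1}^2)$ from index $j$ to $j+1$, and

$$\sum_{j\le k}\varepsilon_j^2\le C\sum_{j\le k}x_j^{-3/2}(x_{j+1}-x_j)=O(X^{-1/2}).$$

With Lemma 4.2, this proves (4.12) and the rest of (4.5) at $k+1$. □

To leading order, an epoch therefore maps $(p,\gamma)$ to $(-1/p,-1/\gamma)$. Subsequently, we compute the drift over two epochs. Put $\nu(p)=p^2\mu(-1/p)=\max\{1+qp-p^2/3,0\}$ and

$$\Phi(p)=-q+\frac{mp\,(\nu(p)-\mu(p))}{(1+p^2)^2},\qquad\Psi(p)=\frac{Z(p)}p+\frac{m\,\nu(p)}{(1+p^2)^2}.$$

For odd $j$, let $P_j=-1/p_j$, $\varphi_j=\arctan P_j$ and $T_j=\delta_j+\delta_{j+1}$. We call an odd index $j$ *admissible* if it is regular and, for all odd $i\le j$,

$$x_i^{-2/5}\le\gamma_i\le M,\qquad2/M\le P_i\le M/2,\qquad\varepsilon_{i-1}\le2\varepsilon_i\ \text{ if }i>1.$$

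**Lemma 4.4.** *Let $j$ be admissible, and omit the subscript $j$. If $m>0$, assume that $\rho_1=\dots=\rho_{j+1}=1$. Then $j+1$ is regular, $T\asymp\varepsilon\asymp1/(\gamma x)$, and*

$$\gamma_{j+2}=\gamma+(\gamma+\gamma^{-1})T\Psi(P)+O(\gamma T+T^2/\gamma).\tag{4.15}$$

*If $\gamma_{j+2}\ge x_{j+2}^{-2/5}$, then $j+2$ is regular and*

$$\varphi_{j+2}=\varphi+T\Phi(P)+O(\varepsilon^2+\varepsilon_{j+2}^2).\tag{4.16}$$

*If $j\ge3$ and $\gamma_{j-2},\gamma_j$ exceed a fixed positive number, on which the next $O$ may depend, then*

$$\log(\gamma_{j+2}/\gamma)=T\big[(1+\gamma^{-2})\Psi(P)-(1+\gamma^2)\Psi(-1/P)\big]+O(T^2).\tag{4.17}$$

**Proof.** Write (4.8) as

$$-\gamma_k\gamma_{k+1}=1+(1+\gamma_k^2)\,\Xi_k.\tag{4.18}$$

By (4.11) or Lemma 4.2, $\chi_j=O(\varepsilon)$. Hence $\Xi_j=O(\varepsilon)$ and $\gamma_{j+1}=-\gamma^{-1}(1+O(\varepsilon))$. Lemma 4.3 gives $p_{j+1}=P+O(\varepsilon)$ and $\chi_{j+1}=O(\varepsilon)$, so $j+1$ is regular and $\Xi_{j+1}=O(\varepsilon)$.

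It follows that $\gamma_{j+2}-\gamma=O(\varepsilon/\gamma)$, and therefore $\lambda_{j+1}S_{j+1}=\lambda S+O(\varepsilon^2)$. By (4.7), with errors $O(\varepsilon^2)$,

$$\delta_j=\lambda(\gamma+\gamma^{-1})P=\frac{TP^2}{1+P^2},\qquad\delta_{j+1}=\frac{\lambda(\gamma+\gamma^{-1})}P=\frac T{1+P^2}.\tag{4.19}$$

So far we have not used the assumption on $\rho$. With it, and with the same errors,

$$\vartheta_j=\frac{mTP^2\nu(P)}{(1+P^2)^2},\qquad\vartheta_{j+1}=\frac{mT\mu(P)}{(1+P^2)^2}.$$

Inserting (4.11) in (4.8) at index $j+1$, we find

$$\Xi_{j+1}=\frac{\delta_jZ(P)+\lambda SW(P)}P+\frac{\vartheta_j}{P^2}+\frac{\delta_{j+1}Z(P)-\lambda SW(P)}P+O(\varepsilon^2)=T\Psi(P)+O(\varepsilon^2),$$

which proves (4.15).

If $\gamma_{j+2}\ge x_{j+2}^{-2/5}$, the second part of Lemma 4.3 applies at $j+1$ and shows that $j+2$ is regular. By (4.10), each epoch adds $\pi/2-q\delta-\lambda SW-\vartheta p$ to $\arctan p$, modulo $\pi$ and within the stated errors. Over two epochs the terms containing $W$ cancel. What remains is $-qT+\vartheta_j/P-\vartheta_{j+1}P$, which proves (4.16).

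Under the last hypothesis, $\delta_{j-1}=\delta_{j+1}+O(\varepsilon^2)$. The same computation for the epochs $j-1$ and $j$ then gives $\Xi_j=T\Psi(-1/P)+O(\varepsilon^2)$. Dividing the two instances of (4.18) proves (4.17). □

We now show that the correction traps the run.

**Lemma 4.5.** *Let $m=\bar m$, let $X$ be large and let $w_0$ be as in Lemma 4.2. Then every index is regular, and $3/4\le P_j\le5/4$ and $1/3\le\gamma_j\le3$ for all odd $j$.*

**Proof.** Take $M=4$ and argue by induction. While $(P_j,\gamma_j)$ stays in this rectangle, $j$ is admissible. Since $\|e_*\|=2.5$, relations (4.12) and (4.19) give

$$\|s_j\|,\ \|s_{j+1}\|\le2.5\cdot0.03\cdot\tfrac{10}3\cdot\tfrac43+o(1)<1.$$

Thus the correction is switched on and Lemma 4.4 applies.

In the rectangle, $\nu(P)-\mu(P)=\frac43(1-P^2)+2qP$, with $q=\bar m/30+o(1)$. Therefore

$$\Phi(3/4)\ge0.17\bar m-q>0,\qquad\Phi(5/4)\le-q<0.$$

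For $3/4\le|p|\le4/3$, we have $0.69\le Z(p)/p\le1.32$ and $0\le\nu(p)/(1+p^2)^2\le0.41$. Hence $1/2\le\Psi(p)\le3$. The bracket in (4.17) is then at least $5/3$ for $\gamma=1/3$ and at most $-5/3$ for $\gamma=3$.

The run starts at $(1,1)+O(1/X)$ and moves by $O(1/X)$ in two epochs. Within a fixed distance of any side of the rectangle, it moves away from that side. So it never leaves. □

Without the correction, $\Phi=-q$ has no zero and the zigzag breaks down.

**Lemma 4.6.** *Let $m=0$ and $w_0=\bar w_0$. There are arbitrarily large $X$ for which some index $N$ has $N-1$ regular and $g_N^Ty_{N-1}=0$.*

**Proof.** We proceed in three steps.

*Step I. The averaged equations.* Put $\tau=\log(x/X)$ and $U=\gamma^2/(1+\gamma^2)$. Relations (4.16) and (4.17) are a perturbed Euler scheme for

$$\frac{d\varphi}{d\tau}=-\bar q,\qquad\frac{dU}{d\tau}=\frac{4Z}{\sin2\varphi}\,(\cos^2\varphi-U),\qquad Z=\sin2\varphi-\bar q\cos2\varphi,$$

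with $\varphi(0)=\pi/4$ and $U(0)=1/2$. The function $\Omega=\cos^2\varphi-U$ satisfies

$$\Omega(0)=0,\qquad\frac d{d\tau}\big(e^{4\tau}\,\Omega\,\sin^22\varphi\big)=\bar q\,e^{4\tau}\sin^32\varphi>0.$$

Hence $\Omega\ge0$, and $\Omega\to\infty$ as $\varphi$ decreases to $0$. Consequently $U$ has a first zero, at an angle $\varphi_*\in(0,\pi/4)$, and $\gamma\le\cot\varphi_*$ until then. Since $Z$ decreases in time and $U$ does not decrease while $Z\ge0$, we have $Z<0$ at $\varphi_*$.

Take $M=4\cot\varphi_*$ and fix a small $c_0>0$. As long as $\gamma_j\ge c_0/4$, the steps $T_j$ are $O(1/X)$. By (4.12), the error of each is $O(T_jX^{-1/2})$, apart from a single error $O(1/X)$ at $j=1$. By Gronwall's inequality, the run follows the solution within $o(1)$. It therefore reaches an admissible index with $\gamma_j\le c_0$, after a number of epochs that tends to infinity with $X$. There $\varphi_j$ is as close to $\varphi_*$ as we wish, if $c_0$ is small and $X$ is large.

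*Step II. The end of the zigzag.* Choose, independently of $c_0$, a small interval $I$ around $\varphi_*$ on which $\Psi(\tan\varphi)\le-2c_1<0$. For small $c_0$, relation (4.15) gives

$$\gamma_{j+2}\le\gamma_j-c_1T_j/\gamma_j\tag{4.20}$$

whenever $j$ is admissible, $\varphi_j\in I$ and $\gamma_j\le c_0$.

While $\gamma_{j+2}$ remains positive, the sum of these $T_j$ is at most $c_0^2/c_1$. So, as long as $\gamma_j\ge x_j^{-2/5}$, relation (4.16) keeps $\varphi_j$ in $I$. The indices also remain admissible, because $\gamma_j$ decreases. Moreover $x_j=O(X)$ and $T_j\ge c/X$. Hence there is a first odd index $N=N(X)$ with $\gamma_N<x_N^{-2/5}$. The index $N-1$ is regular, and $N(X)\to\infty$.

If $\gamma_j=x_j^{-2/5}$ for an odd $j<N$, then (4.20) gives $\gamma_{j+2}\le-cx_j^{-1/5}$. Since $\Delta_{j+1}\asymp x_j^{2/5}$ is positive, (4.9) shows that in this case

$$N=j+2\quad\text{and}\quad g_N^Ty_{N-1}<0.\tag{4.21}$$

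*Step III. The choice of $X$.* Suppose that $g_N^Ty_{N-1}\ne0$ for all large $X$. Put $N^*=N$ if this number is negative and $N^*=N+2$ if it is positive. We claim that $N^*$ is locally constant.

By Lemma 4.1, the iterates up to $w_N$ vary continuously with $X$. If $\gamma_j>x_j^{-2/5}$ for all odd $j<N$, the claim is immediate. Otherwise (4.21) holds, while $g_j^Ty_{j-1}>0$ because $j$ is regular. For nearby parameters the index $N$ is then $j$ or $j+2$, and in both cases $N^*=j+2$.

Thus $N^*$ is constant on a half-line, which contradicts $N(X)\to\infty$. □

Combining Lemmas 4.5 and 4.6, we obtain our main result.

**Theorem 4.1.** *Let $\bar m\in(0,3]$, $0<E_G\le0.014$, $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. For the bias-free 4–2–1 logistic network, there exist four training patterns, a nonempty open set $\mathcal V\subset\mathbb R^{10}$ and an integer $N$ such that, for every $w_0\in\mathcal V$:*

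1. *Algorithm CG($\bar m$) never stops, and $E_k>0.014$ and $\|g_k\|>0.03$ for all $k\ge1$.*
2. *Algorithm CG(0) reaches $E_{N+1}<E_G$.*
3. *Every step of both runs satisfies the strong Wolfe conditions.*

**Proof.** Take a large $X$ given by Lemma 4.6. By Lemma 4.5 and (4.12), the run of CG($\bar m$) has $A_k=1+O(X^{-1/2})$ for all $k\ge1$. Hence $E_k\ge\ell(A_k)>0.014$ and $\|g_k\|\ge|\partial_aE(w_k)|>0.03$, which proves the first claim.

For CG(0) started at $\bar w_0$, we have $d_N=-g_N$. Relation (4.9) gives $\gamma_N=O(\varepsilon_{N-1}/x_N)=O(x_N^{-3/2})$. Let $G_*=-\ell'(1)$. Then:

- the $a$-component of $d_N$ is $G_*+o(1)$;
- its $x$-component is $(G_*+o(1))/x_N$;
- all its other components are $O(x_N^{-3/2})$.

Since $w_N$ and $d_N$ depend continuously on $w_0$, these estimates persist in a neighborhood $\mathcal V$ of $\bar w_0$.

Consider the ray $w_N+\eta d_N$. For $\eta\le50$, we have $A=e^{G_*\eta}+o(1)$ and $B=O(x_N^{-1/2})$, so $E=\ell(A)+O(1/X)$. On this interval $A$ passes through $\log9$ and ends above $5$.

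For $50\le\eta\le\sqrt{x_N}$, the first net input is $A-o(1)>4$. For $\eta\ge\sqrt{x_N}$, we have $f(a)\ge0.9$ and $|z|\le0.6x$, so it is at least $0.3x>4$. Thus $E\ge\ell(4)>0$ for all $\eta\ge50$.

A global minimizer therefore exists, and every such minimizer has $G_*\eta_N=\log\log9+o(1)$ and $E_{N+1}=O(1/X)<E_G$. This proves the second claim.

It remains to check (2.2). The ratio $(E_k-E_{k+1})/|g_k^Ts_k|$ tends to infinity with $X$ for $k=0$, by Lemmas 3.1 and 4.2. At regular indices it is $1/2+O(X^{-1/2})$, by (4.1). At the last step of CG(0) it is

$$\frac{\ell(1)}{G_*\log\log9}+o(1)>0.54.$$

Shrinking $\mathcal V$ if necessary completes the proof. □

**Remark.** The stalled run has $g_{k+1}^Tg_k=O(1/X)$, by (4.18). So Powell's restart test $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$ [10] would never be triggered on it. Also $x_k\to\infty$, so the level set is unbounded. Theorem 4.1 is therefore compatible with the convergence theorem of [8], but it disproves the statement made there that the assumptions of that theorem hold automatically for the error (1.1).

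Weight decay makes the level sets bounded, but the gap between the two algorithms can still be arbitrarily large.

**Corollary 4.1.** *In Theorem 4.1, fix $w_0\in\mathcal V$ and an integer $n$. For all sufficiently small $\zeta>0$, Algorithm CG(0) applied to $E+\zeta\|w\|^2$ reaches the goal in $N+1$ epochs, whereas CG($\bar m$) does not reach it in $n$ epochs.*

**Proof.** The added term is nonnegative, so the lower bounds outside the line search windows, and for $\eta\ge50$ on the last ray, remain valid. It tends to zero in $C^2$ on bounded sets. Since $\|s_k\|\ne1$ along the run of CG($\bar m$), the switches $\rho_k$ are locally constant.

By induction, the first $n$ iterates of CG($\bar m$), and the pair $(w_N,d_N)$ of CG(0), converge to their unperturbed values as $\zeta\to0$. The strict inequalities of Theorem 4.1 give the result. □

## 5. Conclusions

We proved that the function-value correction of a modified secant equation can be the only difference between reaching the error goal and stalling forever. Under exact line search this happens on an open set of initial weights of a bias-free logistic network, for each correction weight in $(0,3]$ and a training set chosen accordingly. In the uncorrected method a slow rotation of the zigzag eventually breaks it up. The correction opposes this rotation and holds the run in place.

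The training set is specially constructed and the open set may be very small. The theorem does not say how often such stalls occur in practice, and it does not cover periodic restarts.

## References

[1] S. Babaie-Kafaki, R. Ghanbari, N. Mahdavi-Amiri, Two new conjugate gradient methods based on modified secant equations, J. Comput. Appl. Math. 234 (2010) 1374–1386.

[2] H. Crowder, P. Wolfe, Linear convergence of the conjugate gradient method, IBM J. Res. Develop. 16 (1972) 431–433.

[3] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, SIAM J. Optim. 10 (1999) 345–358.

[4] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[5] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. 2 (1992) 21–42.

[6] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

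[7] G. Li, C. Tang, Z. Wei, New conjugacy condition and related new conjugate gradient methods for unconstrained optimization, J. Comput. Appl. Math. 202 (2007) 523–539.

[8] I.E. Livieris, P. Pintelas, A new conjugate gradient algorithm for training neural networks based on a modified secant equation, Appl. Math. Comput. 221 (2013) 491–502.

[9] M.J.D. Powell, Some convergence properties of the conjugate gradient method, Math. Program. 11 (1976) 42–49.

[10] M.J.D. Powell, Restart procedures for the conjugate gradient method, Math. Program. 12 (1977) 241–254.

[11] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Lecture Notes in Mathematics, vol. 1066, Springer, Berlin, 1984, pp. 122–141.

[12] J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, second ed., Springer, New York, 2007.

[13] Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, Appl. Math. Comput. 175 (2006) 1156–1188.

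[14] H. Yabe, M. Takano, Global convergence properties of nonlinear conjugate gradient methods with modified secant condition, Comput. Optim. Appl. 28 (2004) 203–225.

[15] J.Z. Zhang, N.Y. Deng, L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, J. Optim. Theory Appl. 102 (1999) 147–167.

[16] L. Zhang, W. Zhou, D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, Numer. Math. 104 (2006) 561–572.
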